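# Sharp Error Bounds for Tangent Space Based Alternating Projections in Nonnegative Low Rank Matrix Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how inaccurate the limits of alternating projections (AP) and tangent space based alternating projections (TAP) can be in nonnegative low rank matrix approximation. Both relative errors are at most $\sqrt2$. We show that the pair of errors can be arbitrarily close to any point of $[0,\sqrt2]^2$, on open sets of positive matrices that have a large spectral gap and a nearly exact nonnegative factorization of the prescribed rank. Thus either method can be worse than the zero matrix while the other is nearly exact. A lower bound of $1-\epsilon$ on the relative error holds for a general class of tangent space methods. Near a nonnegative rank-$r$ matrix without zero rows, we prove that both methods are within a factor $2$ of the optimal error, and that this factor is sharp for every $r\ge3$.

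## 1 Introduction

Images, term frequencies and discretized probability densities give rise to nonnegative matrices, and a compressed version of such a matrix should remain nonnegative. Nonnegative matrix factorization (NMF) [1] ensures this by approximating $A\in\mathbb R_+^{m\times n}$ by a product $BC$ with $B\in\mathbb R_+^{m\times r}$ and $C\in\mathbb R_+^{r\times n}$. Song and Ng [2] constrain only the product, which leads to
$$
\min_{\operatorname{rank}(X)\le r,\;X\ge0}\|A-X\|_F. \tag{1}
$$
Their AP method alternates between the truncated singular value decomposition (SVD) and the removal of negative entries. The TAP method of Song, Ng and Jiang [3] projects onto the current tangent space before each truncation, so that only a small SVD is needed. In the experiments of [3], the two methods have practically the same error, and it is smaller than that of NMF. Variants have since been used for tensors [4] and for Vlasov simulations [5].

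Let $\pi(A)$ be a solution of (1) and let $X_\infty$ be the limit of the iteration. Theorem 3 of [2] and Theorem 3.1 of [3] state that, for every $\epsilon>0$,
$$
\|X_\infty-\pi(A)\|_F\le\epsilon\,\|A-\pi(A)\|_F \tag{2}
$$
when $A$ is close enough to a nontangential feasible point. Andersson and Carlsson [6] proved (2) for two smooth manifolds, and Chen, He and Huang [7] recently showed that the limit map is then a retraction, also for inexact projections. The nonnegative orthant, however, has corners. For such sets, local linear convergence at transversal intersections is known [8], [9]. The best accuracy bound that we know in this setting is due to Budzinskiy [10]. It gives the quasioptimality factor $(1+\cos\theta)/(1-\cos\theta)$, which is unbounded as the intersection angle $\theta$ tends to zero.

### 1.1 The Contribution

We obtain the sharp global and local constants.

- Globally, each method can have relative error arbitrarily close to $\sqrt2$ when the optimal error, and even the NMF error, is arbitrarily small. The error of one method puts no restriction on the error of the other (Theorem 3.1).
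- Changing step sizes, or adding momentum or multipliers, cannot make a tangent space method better than the zero matrix in the worst case (Theorem 3.2).
- Locally, (2) holds with $\epsilon=1$, independently of the angle, and with no smaller universal constant. The sharp approximation factor is $2$ (Theorem 3.3).

The closest earlier example of a failure caused by tangent projections is that of Levin, Kileel and Boumal [11]. There a gradient method keeps a block pattern and converges to a nonstationary matrix of lower rank. In Theorem 3.1 the rank does not drop and the convergence is linear. Our local upper bound adapts the Fejér monotonicity argument for convex sets [12]. Our lower bounds use the known device of turning a vector by many small projections with little loss of norm, as in Hundal's example [13].

Section 2 recalls the methods. Section 3 states and proves the results, with the proofs of most lemmas in the Appendix. Section 4 gives an example of moderate size, and Section 5 concludes.

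## 2 Nonnegative Low Rank Matrix Approximation

Let $\mathcal M_r$ be the manifold of matrices of rank $r$, let $\mathcal M_n$ be the set of nonnegative matrices, and put $\mathcal M_{rn}=\mathcal M_r\cap\mathcal M_n$. We write $X_\pm=\max(\pm X,0)$ entrywise. The map $\pi_1$ keeps the $r$ largest singular values, and $\pi_2(X)=X_+=X+X_-$. If $X=U\Sigma V^T$ is a compact SVD, the orthogonal projection onto the tangent space at $X$ is
$$
\mathcal P_X(Y)=UU^TY+YVV^T-UU^TYVV^T. \tag{3}
$$

### 2.1 Projections Based on Tangent Spaces

Both methods start from $X_1=\pi_1(A)$ and continue with
$$
\text{AP: } X_{k+1}=\pi_1(\pi_2(X_k)),\qquad
\text{TAP: } X_{k+1}=\pi_1\big(\mathcal P_{X_k}(\pi_2(X_k))\big).
$$
Neither $\pi_1$ nor $\mathcal P_X$ increases the norm, so $\|X_{k+1}\|_F^2\le\|X_k\|_F^2-\|(X_k)_-\|_F^2$. Any limit is therefore nonnegative and has norm at most $\|A\|_F$. Since $\langle A,X_\infty\rangle\ge0$, we get
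$$
\|A-X_\infty\|_F\le\sqrt2\,\|A\|_F. \tag{4}
$$

More generally, a *tangent space method* is an iteration
$$
X_1=\pi_1(A),\qquad X_{k+1}=\pi_1(\mathcal P_{X_k}(Z_k)).
$$
Here $Z_k$ is formed from $A,X_1,\dots,X_k$ by finitely many linear combinations, matrix products, transpositions, projections $\mathcal P_{X_j}$ with $j\le k$, and entrywise operations that apply the same function at every position. The scalars and functions may depend on the data in any way. This class allows line searches, momentum, Dykstra corrections, augmented Lagrangian updates and entrywise losses such as $\ell_1$.

## 3 The Error Analysis

We first state the three main results.

**Theorem 3.1.** *Let $s_1,s_2\in[0,\sqrt2]$ and $\epsilon>0$. There are $n$, $r$ and a nonempty open set of $n\times n$ matrices with positive entries such that every $A$ in this set has the following properties.*

1. *$\sigma_{r+1}(A)<\epsilon\,\sigma_r(A)$, and $\|A-BC\|_F<\epsilon\|A\|_F$ for some $B\in\mathbb R_+^{n\times r}$ and $C\in\mathbb R_+^{r\times n}$.*
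2. *TAP and AP are uniquely defined and converge linearly to points of $\mathcal M_{rn}$.*
3. *The limits satisfy*
$$
\left|\frac{\|A-X^{\rm TAP}_\infty\|_F}{\|A\|_F}-s_1\right|<\epsilon,\qquad
\left|\frac{\|A-X^{\rm AP}_\infty\|_F}{\|A\|_F}-s_2\right|<\epsilon .
$$

By (4), no pair outside $[0,\sqrt2]^2$ can occur.

**Theorem 3.2.** *For every $\epsilon>0$ there are $r$ and a symmetric matrix $A$ with positive entries that satisfies item 1 of Theorem 3.1 and has the following property. Every nonnegative iterate or cluster point $X$ of every tangent space method satisfies $\|A-X\|_F\ge(1-\epsilon)\|A\|_F$.*

**Theorem 3.3.**

1. *Suppose that $P\in\mathcal M_{rn}$ has no zero row, or has no zero column. For every nonnegative $A$ close enough to $P$, each of AP and TAP converges linearly to a point $X_\infty\in\mathcal M_{rn}$ with*
$$
\|X_\infty-\pi(A)\|_F\le\|A-\pi(A)\|_F,\qquad \|A-X_\infty\|_F\le2\|A-\pi(A)\|_F .
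$$
2. *For every $r\ge3$ and $0<\epsilon<1$ there are $P\in\mathcal M_{rn}$ with neither zero rows nor zero columns, and nonnegative matrices $A$ arbitrarily close to $P$, for which both methods give*
$$
\|X_\infty-\pi(A)\|_F>(1-\epsilon)\|A-\pi(A)\|_F,\qquad \|A-X_\infty\|_F>(2-\epsilon)\|A-\pi(A)\|_F .
$$

Near a positive $P$ we have $X_1=\pi(A)$, so (2) has content only when $P$ has zero entries. Item 2 shows that it can fail there. The angle condition of [2], [3] does not distinguish such points from positive ones. Indeed, $\mathcal M_{rn}$ is treated there as a manifold of the same dimension as $\mathcal M_r$, and the supremum defining the angle is then over an empty set. The points in item 2 are transversal in the sense of [8], by (14) below.

We now collect the preliminary results. The first is a special case of the standard theory of gradient descent with unit step [14], applied to the convex function $\frac12\|(Gh)_-\|^2$, whose gradient is 1-Lipschitz.

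**Lemma 3.4.** *Let $G$ have operator norm at most one, and put $F(h)=h+G^T(Gh)_-$. Then $F$ is nonexpansive and fixes every $h$ with $Gh\ge0$. Along any orbit $h_{k+1}=F(h_k)$, the norm $\|(Gh_k)_-\|$ is nonincreasing, and $h_k$ converges to a point $h_\infty$ with $Gh_\infty\ge0$.*

The linear convergence in the next lemma is of the type proved in [8], [9]. We also need its two distance estimates.

**Lemma 3.5.** *Let $P\in\mathcal M_{rn}$ have no zero row. There are an open neighborhood $\mathcal U$ of $P$ in $\mathcal M_r$ and constants $K>0$, $c<1$ with the following property. From any $X_1\in\mathcal U$, each method is uniquely defined and converges to some $X_\infty\in\mathcal M_{rn}$. With $\nu_k=\|(X_k)_-\|_F$,*

*(i) $\nu_{k+1}\le c\nu_k$ and $\|X_\infty-X_k\|_F\le K\nu_k$;*

*(ii) $\|X_\infty-Z\|_F\le(1+K\nu_1)\|X_1-Z\|_F+K\nu_1^2$ for every nonnegative $Z\in\mathcal U$.*

### 3.1 The Global Bounds

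Let $q$ be a large integer and $\Gamma=(\mathbb Z_q^2)^q$, with the uniform probability. For real functions on $\Gamma$ put $\langle f,g\rangle=\mathbb E[fg]$ and $\|f\|^2=\langle f,f\rangle$. Define the matrix
$$
M(f)=\big(f(z-z')/|\Gamma|\big)_{z,z'\in\Gamma}.
$$
The characters $\chi$ of $\Gamma$ form an orthogonal basis of eigenvectors of $M(f)$, with eigenvalues $\hat f(\chi)=\mathbb E[f\bar\chi]$. Also $\|M(f)\|_F=\|f\|$.

**Lemma 3.6.** *Let $X$ and $Z$ be block diagonal, with blocks of the form $M(f)$. Then $\mathcal P_X(Z)$ is obtained from $Z$ by deleting, in each block, the Fourier coefficients at the characters where the coefficient of $X$ is zero.*

*Proof.* The row and column spaces of $X$ are both spanned by the characters with nonzero coefficient. The projector $Q$ onto this space commutes with $Z$, so (3) gives $\mathcal P_X(Z)=QZ$. ∎

On such matrices a tangent space method can never acquire a new character, whereas AP can. We construct functions for which a small set of characters decides the outcome.

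Write $z=(z_1,\dots,z_q)$ with $z_i=(u_i,v_i)$, and set
$$
b=\#\{i:u_i=0\},\qquad e=\#\{i:u_i=v_i=0\},\qquad \varphi=qe-b,\qquad\psi=b-1 .
$$
A function is *radial* if it depends only on $(b,e)$. Radial functions are even, so their matrices are symmetric. We divide the nontrivial characters into three classes.

- The set $\mathcal F$ of *fine* characters consists of those that depend on a single $z_i$, and nontrivially on $v_i$. It has $q^2(q-1)$ elements.
- The set $\mathcal C$ of *coarse* characters consists of those that depend on a single $u_i$ only. It has $q(q-1)$ elements.
- The *higher* characters are those that depend on at least two of the $z_i$.

Summing characters in each coordinate gives
$$
\sum_{\chi\in\mathcal F}\chi=q\varphi,\qquad\sum_{\chi\in\mathcal C}\chi=q\psi. \tag{5}
$$
Thus $1,\varphi,\psi$ are orthogonal, with $\|\varphi\|^2=q-1$ and $\|\psi\|^2=1-1/q$. The function $\alpha+\beta\varphi+\gamma\psi$ has trivial, fine and coarse coefficients $\alpha$, $\beta/q$ and $\gamma/q$. Let $\Pi_2$ and $\Pi_3$ be the orthogonal projections onto $\operatorname{span}\{1,\varphi\}$ and $\operatorname{span}\{1,\varphi,\psi\}$.

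**Lemma 3.7.** *The conditional mean $\mathbb E[\chi\mid b,e]$ equals $\varphi/(q(q-1))$ for fine $\chi$, and $\psi/(q-1)$ for coarse $\chi$. For higher $\chi$,*
$$
\big|\mathbb E[\chi\mid b,e]\big|\le\frac{b(b-1)+2(q-b)}{q(q-1)} . \tag{6}
$$

Hence the coefficients of a radial $f$ are constant on $\mathcal F$ and on $\mathcal C$. By (5), keeping the trivial and fine coefficients of $f$ gives $\Pi_2f$, and keeping the coarse ones as well gives $\Pi_3f$. We write $\hat f_{\mathcal C}=\mathbb E[f\psi]/(q-1)$ for the coarse coefficient. For $b\ge3$, the right side of (6) is at most $\psi/(q-1)$. Therefore
$$
|\hat f(\chi)|\le\hat f_{\mathcal C}\quad\text{for higher }\chi,\text{ if } f\ge0\text{ is radial and supported on }\{b\ge3\}. \tag{7}
$$

In the rest of this subsection, asymptotic notation refers to $q\to\infty$ and is uniform in the character and the iteration number. A quantity is *negligible* if it is $O(q^{-p})$ for every fixed $p$. Put
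$$
\tau_1=\lfloor\log q\rfloor+\tfrac12,\qquad\tau_2=\lfloor q^{1/4}\rfloor+\tfrac12 .
$$
For $\tau\in\{\tau_1,\tau_2\}$ define
$$
x^\tau=\tau+\varphi,\qquad\delta_\tau=\|x^\tau_-\|,\qquad a^\tau=x^\tau+2(I-\Pi_3)x^\tau_- .
$$
Note that $\|x^\tau\|^2=(1+o(1))q$. Let $\mu$ be the coarse coefficient of $x^{\tau_1}_-$.

**Lemma 3.8.** *For large $q$ the following hold.*

*(i) $0<\mu\le\delta_{\tau_1}$, and $\delta_{\tau_1}$ is negligible. The number $\delta_{\tau_2}$ and all higher coefficients of $x_-^{\tau_1}$ are $o(\mu)$.*

*(ii) $a^\tau\ge1/4$ everywhere.*

*(iii) $M(x^\tau)$ is within Frobenius distance $3$ of a sum of $1+|\mathcal F|$ nonnegative rank-one matrices.*

The next two lemmas describe the iteration without and with the coarse characters. Without them, $x^\tau$ is turned through almost a right angle with almost no loss of norm.

**Lemma 3.9.** *Let $x_1=\alpha_1+\beta_1\varphi$ with $\tau\le\alpha_1\le\tau+1$ and $1-1/q\le\beta_1\le1$, and let*
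$$
x_{k+1}=x_k+\Pi_2(x_k)_- . \tag{8}
$$
*For large $q$, the trivial and fine coefficients of $x_k$ are at least $q^{-2}$, and $\|(x_k)_-\|\le\delta_\tau$. The sequence converges, and its limit is within $o(\sqrt q)$ of the constant function $\sqrt q$. In particular, $\|x_\infty-x^\tau\|^2=(2+o(1))q$.*

**Lemma 3.10.** *Let $x_1=x^\tau+\gamma_1\psi$ with $0\le\gamma_1\le1/4$, and let*
$$
x_{k+1}=x_k+\Pi_3(x_k)_- . \tag{9}
$$
*For large $q$, the trivial and fine coefficients of $x_k$ are at least $q^{-2}$, and $\|(x_k)_-\|\le\delta_\tau$. The function $(x_k)_-$ is supported on $\{b\ge3\}$, and the coarse coefficient of $x_k$ is nondecreasing. The sequence converges, and $\|x_k-x^\tau\|\le3$ for all $k$.*

**Proof of Theorem 3.1.** It suffices to treat $0<s_1,s_2<\sqrt2$. Put $p=s_1^2/2$ and $p'=s_2^2/2$, and fix positive weights by
$$
w_1^2=p(1-p'),\quad w_2^2=(1-p)p',\quad w_3^2=pp',\quad w_4^2=(1-p)(1-p').
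$$
Let $w=\min_j w_j$ and $\gamma_0=qw_1\mu/(2w_2)$. The number $\gamma_0$ is negligible. Define
$$
A=w_1M(a^{\tau_1})\oplus w_2M(a^{\tau_2}+\gamma_0\psi)\oplus w_3M(a^{\tau_2})\oplus w_4M(\sqrt q),
$$
$$
r=3(1+|\mathcal F|)+1+|\mathcal C| .
$$
By Lemma 3.8 and $\psi\ge-1$, we have $A\ge0$ and $\|A\|_F^2=(1+o(1))q$.

Call an eigenvalue *principal* if it belongs to a trivial character, or to a fine character of one of the first three blocks. There are $r-|\mathcal C|$ principal eigenvalues, so the rank leaves room for the coarse characters of exactly one block.

*The first truncation.* The principal eigenvalues of $A$ are at least $w/q$. The coarse eigenvalues of block 2 equal $w_1\mu/2$, and all other eigenvalues are $o(\mu)$ by Lemma 3.8(i). Thus $\sigma_{r+1}(A)=o(\sigma_r(A))$ and
$$
X_1=w_1M(x^{\tau_1})\oplus w_2M(x^{\tau_2}+\gamma_0\psi)\oplus w_3M(x^{\tau_2})\oplus w_4M(\sqrt q).
$$
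The distance $\|A-X_1\|_F$ is negligible. By Lemma 3.8(iii), $A$ is within $O(1)$ of a sum of at most $r$ nonnegative rank-one matrices. This proves item 1 for $A$.

*The TAP sequence.* By Lemma 3.6, as long as the retained coefficients are nonzero, TAP performs (8) in blocks 1 and 3, performs (9) in block 2, and fixes block 4. Lemmas 3.9 and 3.10 keep these coefficients bounded away from zero for all $k$. Hence the limit has rank $r$, and
$$
\|A-X_\infty^{\rm TAP}\|_F^2=2(w_1^2+w_3^2)q+o(q)=(s_1^2+o(1))q. \tag{10}
$$

*The AP sequence.* In $\pi_2(X_1)$ the principal eigenvalues are at least $wq^{-2}$. The coarse eigenvalues equal $w_1\mu$ in block 1 and $w_1\mu/2+o(\mu)$ in block 2. All others are $o(\mu)$. So AP acquires the coarse characters of block 1 and discards those of block 2.

Block 2 of $X_2$ is then $w_2M(x^{\tau_2}+\Pi_2f)$, where $f=(x^{\tau_2}+\gamma_0\psi)_-$. The function $f$ has negligible norm and is supported on $\{\varphi<0\}$. Therefore $x^{\tau_2}+\Pi_2f$ is an admissible starting point in Lemma 3.9.

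We claim that from now on AP performs (9) in block 1 and (8) in blocks 2 and 3. Suppose that this describes the iterates up to $X_k$, where $k\ge2$. Let $w_1M(f_j)$ be the negative part of block 1 of $X_j$. The eigenvalues of $\pi_2(X_k)$ satisfy the following bounds.

- The principal eigenvalues are at least $wq^{-2}$, by Lemmas 3.9 and 3.10.
- The coarse eigenvalues of block 1 equal $w_1\sum_{j\le k}(\hat f_j)_{\mathcal C}\ge w_1\mu+w_1(\hat f_k)_{\mathcal C}$.
- The higher eigenvalues of block 1 have modulus at most $w_1(\hat f_k)_{\mathcal C}\le\delta_{\tau_1}$, by (7).
- The remaining eigenvalues have modulus at most $\delta_{\tau_2}=o(\mu)$.

The first two groups contain exactly $r$ eigenvalues, and these strictly exceed all others in modulus. This proves the claim by induction. The limit again has rank $r$, and
$$
\|A-X_\infty^{\rm AP}\|_F^2=2(w_2^2+w_3^2)q+o(q)=(s_2^2+o(1))q. \tag{11}
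$$

*Passing to an open set.* Fix $q$ so large that items 1 and 3 hold for $A$, using (10) and (11). For either method, the limit lies in $\mathcal M_{rn}$ and has positive row sums, so Lemma 3.5 applies at the limit.

Every truncation above acts on a matrix with $\sigma_r>\sigma_{r+1}$. Thus, for each fixed $k$, the iterate $X_k$ is uniquely defined and depends continuously on the input near $A$. Choose $k$ so that $X_k\in\mathcal U$ and $K\nu_k$ is as small as desired. The same then holds for nearby inputs. By Lemma 3.5(i), their sequences converge linearly and the limit map is continuous at $A$.

All three items therefore hold in a neighborhood of $A$. Since $A\ge0$, this neighborhood contains a nonempty open set of positive matrices. ∎

**Proof of Theorem 3.2.** Take $\tau=\tau_1$, $A=M(a^\tau)$ and $r=1+|\mathcal F|$. For large $q$, Lemma 3.8 gives positivity, item 1 of Theorem 3.1, and $X_1=M(x^\tau)$.

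All permitted operations preserve matrices of the form $M(f)$. By Lemma 3.6, every iterate is $M(y)$ for some $y$ with only trivial and fine coefficients. The same is true of every cluster point.

Suppose that such a $y$ is nonnegative. By Lemma 3.7 and (5),
$$
0\le\mathbb E[y\mid b=q,\ e=0]=\mathbb Ey-\frac{q}{q-1}\langle y,\varphi\rangle .
$$
Hence $\langle y,\varphi\rangle\le\mathbb Ey\le\|y\|$, and $\langle a^\tau,y\rangle=\langle x^\tau,y\rangle\le(\tau+1)\|y\|$. It follows that
$$
\|a^\tau-y\|^2\ge\|a^\tau\|^2-(\tau+1)^2=(1-o(1))\|a^\tau\|^2 . \qquad ∎
$$

### 3.2 The Local Bounds

For sharpness we need an orbit in the plane that makes almost half a turn. Fix $L\ge3$ and put
$$
\theta_l=\frac{l\pi}{L},\qquad g_l=(-\sin\theta_l,\cos\theta_l)^T,\qquad y_l=\cos^l(\pi/L)\,(\cos\theta_l,\sin\theta_l)^T .
$$
For $0<\omega\le1/2$, let $G$ be the matrix with rows $\omega^{l/2}g_l^T$, $1\le l<L$. Then $\|G\|_F<1$.

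**Lemma 3.11.** *If $\omega\to0$ and $h_1\to(1,0)^T$, then the limit $h_\infty$ of the orbit in Lemma 3.4 tends to $y_{L-1}$.*

**Proof of Theorem 3.3.** *Item 1.* By transposition we may assume that $P$ has no zero row. Put $Z=\pi(A)$, $d=\|A-Z\|_F$ and $\delta=\|A-X_1\|_F$. Both $X_1$ and $Z$ lie in $\mathcal U$ when $A$ is close to $P$.

Since $A\ge0$, we have $\nu_1\le\delta$. Lemma 3.5(i) gives $d\le\|A-X_\infty\|_F\le(1+K)\delta$, so $\|X_1-Z\|_F=O(\delta)$. The matrix $A-X_1$ is normal to $\mathcal M_r$ at $X_1$, and the normal component of $X_1-Z$ is $O(\delta^2)$ by (12) below. Thus $d^2=\delta^2+\|X_1-Z\|_F^2+O(\delta^3)$. Lemma 3.5(ii) now yields
$$
\|X_\infty-Z\|_F^2\le\|X_1-Z\|_F^2+O(\delta^3)=d^2-\delta^2+O(\delta^3)\le d^2
$$
for $A$ close enough to $P$. The second bound follows from the triangle inequality.

*Item 2.* Pad $G$ with zero columns so that it has $r$ columns. Let $\mathbf e_j$ be the unit vectors of $\mathbb R^r$, and put $D=I-G^TG$. Choose an orthogonal matrix $R$ with $R\mathbf e_r=r^{-1/2}\mathbf 1$, and define
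$$
U=\begin{pmatrix}G\\ RD^{1/2}\end{pmatrix},\qquad z=\begin{pmatrix}0\\ RD^{1/2}\mathbf e_1\end{pmatrix}.
$$
Then $U^TU=I$ and $\|z\|\le1$.

Let $h_k$ be the orbit of Lemma 3.4 starting from $h_1=U^Tz=D\mathbf e_1$. It stays in the plane of the first two coordinates. As $\omega\to0$, we have $h_1\to\mathbf e_1$ and $\|z-U\mathbf e_1\|\to0$. Also $y_{L-1}\to(-1,0)^T$ as $L\to\infty$. By Lemma 3.11, we can fix $L$ and then $\omega$ so that $\|z-Uh_\infty\|>2-\epsilon$.

Since $r\ge3$, the vector $U\mathbf e_r$ vanishes in its first $L-1$ entries and is positive in the others. Since $\sin\theta_l>0$, the vector $U(\mathbf e_r-\eta\mathbf e_1)$ is positive for small $\eta>0$. Hence there is an invertible $r\times r$ matrix $Y$ with $UY>0$. Put
$$
P_\lambda=U\,[\lambda\mathbf e_r,\ Y],\qquad H=[z,\ 0],\qquad\lambda\ge0 .
$$
Each $P_\lambda$ lies in $\mathcal M_{rn}$ and has no zero row. For $\lambda>0$ its zeros are exactly the positions $(l,1)$ with $l<L$, so it has no zero column. Let $\Omega(\cdot)$ keep the entries in these positions and set all others to zero. Define
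$$
H_1^\lambda=\mathcal P_{P_\lambda}(H),\qquad H_{k+1}^\lambda=H_k^\lambda+\mathcal P_{P_\lambda}\big(\Omega((H_k^\lambda)_-)\big).
$$
For fixed $k$, the matrix $H_k^\lambda$ is continuous in $\lambda\ge0$, because $P_\lambda$ has constant rank. The first column of $P_0$ vanishes, so (3) gives $\mathcal P_{P_0}([y,0])=[UU^Ty,0]$ for every vector $y$. Hence $H_k^0=[Uh_k,0]$.

Let $\mathcal U$ and $K$ be given by Lemma 3.5 at $P_0$. Fix $k$ with $\|z-Uh_k\|-K\|(Gh_k)_-\|>2-\epsilon$. Then fix $\lambda>0$ so small that $P=P_\lambda\in\mathcal U$ and
$$
\|H-H_k^\lambda\|_F-K\|\Omega((H_k^\lambda)_-)\|_F>2-\epsilon .
$$
The matrix $A=P+tH$ is nonnegative for small $t>0$, because $H$ vanishes on the zeros of $P$. By (12), (13) and induction, both methods satisfy
$$
X_k=P+tH_k^\lambda+O(t^2),\qquad (X_k)_-=t\,\Omega((H_k^\lambda)_-)+O(t^2).
$$
For small $t$ we conclude that
$$
\|A-X_\infty\|_F\ge\|A-X_k\|_F-K\nu_k>(2-\epsilon)t\ge(2-\epsilon)\|A-\pi(A)\|_F ,
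$$
where the last step uses $\|A-\pi(A)\|_F\le\|A-P\|_F\le t$. The other inequality follows from the triangle inequality. ∎

## 4 An Explicit Example

The matrices in Theorem 3.1 have size $4q^{2q}$, and we do not estimate the size of the open set. Moreover, $(X_1)_-$ is negligible in the Frobenius norm, although its largest entries are about $\sqrt q$ times the root mean square entry of their block. A stopping rule based on $\|(X_k)_-\|_F$ could therefore return $X_1$, with these negative entries, and never approach the limit. The following example shows a failure at moderate size and after few iterations. Its spectral gap is small, and all values refer to exact arithmetic.

Let $q\ge2$, $n=q^3$ and $r=n-q^2+1$. Let $J$ be the all-ones matrix, and let $E$ be block diagonal with $q^2$ all-ones blocks of size $q$. Take
$$
A=I+(J-E)/n .
$$
Split $\mathbb R^n$ into the constant vectors, the blockwise constant vectors with sum zero, and the vectors with zero sum in each block. On these spaces $A$ has eigenvalues $2-q^{-2}$, $1-q^{-2}$ and $1$. We claim that both methods give
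$$
X_k=\lambda_k(I-E/q)+\rho_kJ/n,\qquad \rho_k>0,\qquad \zeta_k:=\lambda_k/q-\rho_k/n>0 .
$$
This holds for $k=1$, with $\lambda_1=1$ and $\rho_1=2-q^{-2}$. If it holds for $k$, then $(X_k)_-=\zeta_k(E-I)$. The eigenvalues of $\pi_2(X_k)$ on the three spaces are
$$
\rho_k+(q-1)\zeta_k,\qquad(q-1)\zeta_k,\qquad\lambda_k-\zeta_k .
$$
The middle one is strictly the smallest, so AP deletes it. By (3), TAP deletes it too. Thus
$$
\lambda_{k+1}=\lambda_k-\zeta_k,\qquad\rho_{k+1}=\rho_k+(q-1)\zeta_k,\qquad\zeta_{k+1}=\Big(1-\frac1q-\frac{q-1}{n}\Big)\zeta_k ,
$$
which proves the claim. The quantity $\rho_k+(q-1)\lambda_k$ is constant, so
$$
\lambda_\infty=\frac{q+1-q^{-2}}{q^2+q-1},\qquad\rho_\infty=q^2\lambda_\infty .
$$
Hence $\|X_\infty\|_F=O(q^{-1/2})\|A\|_F$, and the relative error tends to $1$ as $q\to\infty$. In contrast, a diagonal matrix with $r$ ones is an NMF with relative error at most $q^{-1/2}$.

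For $q=10$, that is, $n=1000$ and $r=901$, the formulas give the following values.

| Approximation | Nonnegative | Relative error |
|---|---|---|
| Truncated SVD | no | 0.311 |
| Diagonal matrix with $r$ ones | yes | 0.316 |
| Limit of AP and TAP | yes | 0.943 |

Here $\|(X_1)_-\|_F\approx0.294\|A\|_F$. Both $(X_k)_-$ and $X_k-X_\infty$ shrink by the factor $0.891$ in each step, so every nearly nonnegative iterate is already close to the poor limit.

## 5 Conclusion

We have found the worst-case accuracy of AP and TAP for nonnegative low rank matrix approximation. Near a feasible matrix without zero rows, the sharp approximation factor is $2$ for every $r\ge3$. Globally, the two relative errors approach every point of $[0,\sqrt2]^2$, even for data with a large spectral gap and a nearly exact NMF. Any method with a nontrivial worst-case guarantee must leave the class of Section 2.1, for example by using random perturbations or directions normal to the manifold.

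Three questions remain open: the sharp local factor for $r=2$, the local behavior at matrices with both a zero row and a zero column, and the amount of random perturbation needed to avoid the failures in Theorem 3.1.

## Appendix A: Proofs of Lemmas 3.5 and 3.7–3.11

### A.1 Proof of Lemma 3.5

The map $\pi_1$ is smooth near $P$, and its derivative at $X\in\mathcal M_r$ is $\mathcal P_X$ [15]. So there is $C_0$ such that
$$
\|\pi_1(Y)-X-\mathcal P_X(Y-X)\|_F\le C_0\|Y-X\|_F^2 \tag{12}
$$
for all $X\in\mathcal M_r$ and all $Y$ near $P$. Put $N=X_-$ and $\nu=\|N\|_F\le\|X-P\|_F$. AP truncates $X+N$, and TAP truncates $X+\mathcal P_XN$. In both cases the next iterate $X'$ satisfies
$$
\|X'-X-\mathcal P_XN\|_F\le C_0\nu^2. \tag{13}
$$

The vector $v=X\mathbf 1$ lies in the column space of $X$. Since $P$ has no zero row, there is $\kappa\in(0,1)$ such that $\min_iv_i\ge\kappa\|v\|>0$ for $X$ near $P$. As $N\ge0$,
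$$
\|\mathcal P_XN\|_F\ge\|U^TN\|_F\ge\|v^TN\|/\|v\|\ge\kappa\|N\|_F. \tag{14}
$$
This estimate holds for any nonnegative $N$. Consequently there are $c<1$ and $\varrho>0$ such that, for $\|X-P\|_F\le\varrho$,
$$
\|X'_-\|_F\le\|X'-X_+\|_F\le\sqrt{1-\kappa^2}\,\nu+C_0\nu^2\le c\nu,\qquad\|X'-X\|_F\le2\nu .
$$
We may take $\varrho<\sigma_r(P)$. Let $\mathcal U$ consist of the $X_1\in\mathcal M_r$ with $(1+2/(1-c))\|X_1-P\|_F<\varrho$. By induction the iterates stay within $\varrho$ of $P$. Summing the steps proves convergence to a point of $\mathcal M_{rn}$ and gives (i).

For (ii), put $W=X-Z$. Taking $Y=Z$ in (12) gives $\|W-\mathcal P_XW\|_F\le C_0\|W\|_F^2$. Since $Z\ge0$, we also have $\langle N,W\rangle\le-\nu^2$. Therefore
$$
\|W+\mathcal P_XN\|_F^2\le\|W\|_F^2-\nu^2+2C_0\nu\|W\|_F^2\le(1+C_0\nu)^2\|W\|_F^2 .
$$
With (13), this yields $\|X'-Z\|_F\le(1+C_0\nu)\|X-Z\|_F+C_0\nu^2$. Iterating with $\nu_k\le c^{k-1}\nu_1$ and enlarging $K$ proves (ii). ∎

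### A.2 Proof of Lemma 3.7

Each coordinate has one of three types: $z_i=0$; $u_i=0$ and $v_i\ne0$; or $u_i\ne0$. Given the types, the coordinates are independent. On the three types, a fine character has means $1,\ -1/(q-1),\ 0$, and a coarse character has means $1,\ 1,\ -1/(q-1)$. Given $(b,e)$, the types are uniformly arranged, with multiplicities $e$, $b-e$ and $q-b$. Averaging gives the first two formulas.

For a higher character, select two coordinates on which it depends. Both have $u_i=0$ with conditional probability $b(b-1)/(q(q-1))$. The complementary event has conditional probability at most $2(q-b)/q$. On that event, the mean given the types has modulus at most $1/(q-1)$. This proves (6). ∎

### A.3 Proof of Lemma 3.8

The inequality $\varphi<0$ forces $e=0$. Thus, for $j\ge1$,
$$
p_j:=\Pr(\varphi=-j)=\binom qjq^{-j}\Big(1-\frac1q\Big)^q,\qquad p_{j+1}\le\frac{p_j}2 . \tag{15}
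$$
A union bound gives $\Pr(b\ge j)\le1/j!$.

(i) The function $x_-^\tau$ is at most $q$ and is supported on $\{b>\tau\}$, so $\delta_\tau\le q/\sqrt{\lceil\tau\rceil!}$. Hence $\delta_{\tau_1}$ is negligible, and $\delta_{\tau_2}\le\exp(-q^{1/4})$ for large $q$. As a Fourier coefficient of $x_-^{\tau_1}$, the number $\mu$ is at most $\delta_{\tau_1}$. Keeping the first term of the following sum gives
$$
\mu=\sum_{j>\tau_1}\frac{(j-\tau_1)(j-1)}{q-1}\,p_j\ge\tfrac18\,q^{-\lceil\tau_1\rceil-1}=\exp(-O(\log^2q)).
$$
In particular, $\delta_{\tau_2}=o(\mu)$.

For $\tau_1<b\le\sqrt q$, the ratio of the right side of (6) to $\psi/(q-1)$ is at most
$$
\frac bq+\frac2{b-1}\le\frac1{\sqrt q}+\frac2{\tau_1-1}=o(1).
$$
This range therefore contributes $o(\mu)$ to a higher coefficient of $x_-^{\tau_1}$. The range $b>\sqrt q$ contributes at most $q/\lceil\sqrt q\,\rceil!=o(\mu)$.

(ii) We have $a^\tau=|x^\tau|-2\Pi_3x^\tau_-$. The values of $x^\tau$ lie in $\mathbb Z+\frac12$, so $|x^\tau|\ge1/2$. The function $\Pi_3x_-^\tau$ has at most $q^3$ nonzero coefficients, each of modulus at most $\delta_\tau$. It is therefore uniformly negligible.

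(iii) Consider the kernel
$$
S(z,z')=\tau+q\,\#\{i:z_i=z_i',\ v_i\ne0\}.
$$
It is the sum of a positive constant and one nonnegative rank-one kernel for each $i$ and each value of $z_i$ with $v_i\ne0$. This makes $1+|\mathcal F|$ terms. Moreover,
$$
S(z,z')-x^\tau(z-z')=b(z-z')-q\,\#\{i:z_i=z'_i,\ v_i=0\}.
$$
For independent uniform $z,z'$, the two counts on the right are binomial with parameters $(q,q^{-1})$ and $(q,q^{-3})$. Their second moments are at most $2$ and $2q^{-2}$. Hence $\|S/|\Gamma|-M(x^\tau)\|_F\le2\sqrt2<3$. ∎

### A.4 Proof of Lemma 3.9

Apply Lemma 3.4 to the inclusion of $\operatorname{span}\{1,\varphi\}$ in the space of functions on $\Gamma$. It shows that $x_k$ converges to some $x_\infty\ge0$, with $\|x_\infty\|\le\|x_1\|=(1+o(1))\sqrt q$.

Write $x_k=\alpha_k+\beta_k\varphi$, $f_k=(x_k)_-$ and $m_k=q\beta_k-\alpha_k$. Then
$$
\alpha_{k+1}=\alpha_k+\mathbb Ef_k,\qquad\beta_{k+1}=\beta_k+\frac{\mathbb E[f_k\varphi]}{q-1}.
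$$
We claim that $\alpha_k\ge\tau$, $\beta_k\le1$ and $m_k>0$. This is true for $k=1$. If it is true for $k$, then $\beta_k>0$, so $f_k\le x_-^\tau$. Also $f_k\le m_k$, because $\min\varphi=-q$. Thus $\alpha_{k+1}\ge\alpha_k$, $\beta_{k+1}\le\beta_k$ and
$$
m_{k+1}\ge m_k-\Big(1+\frac{q^2}{q-1}\Big)\mathbb Ef_k\ge m_k\big(1-3q\Pr(b>\tau)\big)>0 .
$$
The claim follows. It gives $\beta_k>1/q$ and $\|f_k\|\le\delta_\tau$, which are the stated bounds. Since $x_\infty\ge0$, it also gives $\beta_\infty=\alpha_\infty/q$.

It remains to show that little norm is lost. For $t\ge1$ we have
$$
\mathbb E(-\varphi-t)_+^2\le20\,\mathbb E(-\varphi-t)_+ . \tag{16}
$$
To see this, put $j_0=\lceil t\rceil+1$, so that $1\le j_0-t<2$. The values $-\varphi\le j_0$ contribute at most $2\,\mathbb E(-\varphi-t)_+$ to the left side. By (15), the other values contribute at most
$$
p_{j_0}\sum_{i\ge1}(i+2)^22^{-i}=18p_{j_0}\le18\,\mathbb E(-\varphi-t)_+ .
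$$

Taking $t=\alpha_k/\beta_k$ in (16) gives $\|f_k\|^2\le20\beta_k\mathbb Ef_k\le20(\alpha_{k+1}-\alpha_k)$. Since $\langle x_k,f_k\rangle=-\|f_k\|^2$, we also have $\|x_{k+1}\|^2\ge\|x_k\|^2-2\|f_k\|^2$. Summation yields
$$
\|x_1\|^2-40\alpha_\infty\le\|x_\infty\|^2=\alpha_\infty^2\Big(1+\frac{q-1}{q^2}\Big)\le\|x_1\|^2 .
$$
Therefore $\alpha_\infty=(1+o(1))\sqrt q$ and $\|\beta_\infty\varphi\|=O(1)$. The last assertion of the lemma follows from $\|\sqrt q-x^\tau\|^2=(\sqrt q-\tau)^2+q-1$. ∎

### A.5 Proof of Lemma 3.10

Where $x^\tau<0$, we have $\psi>0$. Elsewhere $x^\tau\ge1/2$ and $\gamma_1\psi\ge-1/4$. Hence $(x_1)_-\le x_-^\tau$. Lemma 3.4 now gives convergence and $\|(x_k)_-\|\le\delta_\tau$.

The function $y=x^\tau+1+\psi=\tau+qe$ is nonnegative, so it is a fixed point of (9). Both $x_1$ and $x^\tau$ are within $\sqrt2$ of $y$. Nonexpansiveness gives $\|x_k-x^\tau\|\le2\sqrt2<3$.

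Write $x_k=\alpha_k+\beta_k\varphi+\gamma_k\psi$. For large $q$, orthogonality gives
$$
|\alpha_k-\tau|\le3,\qquad\tfrac12\le\beta_k\le2,\qquad|\gamma_k|\le4 .
$$
This proves the bound on the coefficients. On $\{b\le2\}$ we have $\varphi\ge-2$ and $|\psi|\le1$, so $x_k\ge\tau-11>0$. Thus $(x_k)_-$ is supported on $\{b\ge3\}$, where $\psi>0$, and so $\gamma_{k+1}\ge\gamma_k$. ∎

### A.6 Proof of Lemma 3.11

Here $F(h)=h+\sum_l\omega^l(g_l^Th)_-\,g_l$. We have $g_l^Ty_{l-1}<0$, and $y_l$ is the orthogonal projection of $y_{l-1}$ onto $g_l^\perp$. Fix $l$ and put
$$
d_i=y_l+(1-\omega^l)^i(y_{l-1}-y_l),\qquad i\ge0 .
$$
These points have norm at most one and polar angle in $[\theta_{l-1},\theta_l]$. At $d_i$, the terms of $F$ with index less than $l$ vanish. The term with index $l$ moves $d_i$ to $d_{i+1}$, and the remaining terms have total norm at most $2\omega^{l+1}$. Nonexpansiveness gives
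$$
\|F^i(y_{l-1})-y_l\|\le2i\,\omega^{l+1}+(1-\omega^l)^i .
$$
For $i=\lceil\omega^{-l-1/2}\rceil$, the right side tends to zero as $\omega\to0$.

Apply this estimate successively for $l=1,\dots,L-1$, starting from $y_0=(1,0)^T$. By nonexpansiveness, some iterate of $h_1$ is within $o(1)$ of $y_{L-1}$. The point $y_{L-1}$ satisfies $Gy_{L-1}\ge0$ and is therefore fixed by $F$. All later iterates, and their limit, are at least as close to it. ∎
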